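\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{A Short Proof of the Strong Consistency of Q-Learning for
State-Feedback LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the least-squares Q-learning method of Liu, Marelli, Fu and
Cai, which designs a state-feedback linear quadratic Gaussian (SF-LQG)
controller from data alone. We give a short proof of their theorem that
the method is strongly consistent. Measured relative to the optimal cost,
the error obeys a scalar linear inequality, so no convergence or
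perturbation theory for Riccati equations is needed. We make explicit a
moment condition that the original proof uses tacitly, and show that the
theorem is false without it. We also treat the online recursion, which the
original paper identifies with the estimate it analyzes, although the two
sequences differ. This recursion converges to the optimum exactly when its
iterates are eventually positive definite, which a late start or a reset
rule guarantees.
\end{abstract}

\section{Introduction}

Q-learning designs a controller by fitting a cost function to data instead
of fitting a model. In linear quadratic problems this function is
quadratic, and the fit is a linear least-squares
problem~\cite{bradtke}. When the data are noisy the fit is inexact, and
one must show that its errors do not build up along the iterations. A
common approach is to establish input-to-state stability, as done
in~\cite{pang} for policy iteration and in~\cite{song,cui} for value
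iteration.

Liu, Marelli, Fu and Cai~\cite{liu} recently proposed a method of the
value iteration type that requires neither the system matrices nor the
noise covariance. Their main convergence result~\cite[Theorem 14]{liu}
asserts strong consistency for asymptotically mean stationary (AMS) and
persistently exciting data. Their proof first shows that the Riccati
recursion contracts a logarithmic metric on positive definite matrices. It
then rewrites the noisy iteration as the Riccati recursion of a perturbed
system, invokes the continuity of the solution of the discrete algebraic
Riccati equation (DARE) in its coefficients, and concludes by uniform
convergence. We know of no other proof of this theorem.

All these stages can be avoided by comparing each iterate directly with
multiples of the optimal cost. This idea is not ours: it comes from the
relaxed dynamic programming of Lincoln and Rantzer~\cite{lincoln,rantzer}.
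The monotonicity of the Schur complement, through which we apply it, has
been used for Q-value iteration in~\cite{lee} and for a stochastic
approximation form of Q-learning in~\cite{du}. Resetting a value iteration
that leaves an admissible set appears in~\cite{bian}. On the probabilistic
side, the classical least-squares theorem of Lai and Wei~\cite{laiwei}
assumes bounded conditional noise variances, which we do not have. We use
instead a standard truncation, together with the observation of Gray and
Kieffer~\cite{gray} that an AMS process and its stationary mean agree on
invariant events.

With these ideas we obtain the following:
\begin{enumerate}
\item We prove strong consistency of the estimate analyzed in~\cite{liu},
using one inequality for the Schur complement and one lemma on least
squares. Unlike~\cite{liu}, we allow a singular state matrix.
\item We state a second moment condition that is implicit in the proof
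in~\cite{liu}, and show by an example that it cannot be omitted.
\item From the same inequality we deduce that the online recursion
converges after a sufficiently late start, or after any start if resets
are used. For an early start without resets we obtain a necessary and
sufficient condition, but do not prove that it holds with probability one
(w.p.1). The argument in~\cite{liu} does not cover that case either; see
Remark~\ref{rem:positivity}.
\end{enumerate}

Section~\ref{sec:problem} describes the method and the assumptions.
Section~\ref{sec:schur} gives the inequality for the Schur complement, and
Section~\ref{sec:asymptotic} completes the proof.
Section~\ref{sec:assumptions} and the appendix, which the proof does not
use, examine the assumptions. Section~\ref{sec:conclusion} concludes.

\begin{notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\underline{\lambda}$ for the smallest eigenvalue and $\mathcal{E}$ for
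expectation. Inequalities between symmetric matrices refer to the
semidefinite order. For $W>0$ and symmetric $X$ we use the norm
\[
\|X\|_{W}=\left\|W^{-1/2}XW^{-1/2}\right\|
=\min\left\{r\geq0:-rW\leq X\leq rW\right\}.
\]
\end{notation}

\section{Problem description}
\label{sec:problem}

\paragraph{The SF-LQG problem}

The state $x_{t}\in\mathbb{R}^{N}$ and input $u_{t}\in\mathbb{R}^{M}$
satisfy
\begin{equation}
x_{t+1}=F\xi_{t}+w_{t},\qquad F=[A,B],\qquad
\xi_{t}^{\top}=\left[x_{t}^{\top},u_{t}^{\top}\right],
\label{eq:system}
\end{equation}
where $(A,B)$ is stabilizable and $w_{t}\sim\mathcal{N}(0,\Sigma)$ is
independent of $\mathcal{F}_{t}=\sigma(\xi_{0},\dots,\xi_{t})$. The input
may thus be any causal, possibly randomized, function of the data. The
cost is $\mathcal{E}\{\sum_{t}\gamma^{t}\xi_{t}^{\top}\Delta\xi_{t}\}$,
with $0<\gamma<1$ and $\Delta=\mathrm{diag}(Q,R)>0$.

\paragraph{The SF-LQG solution}

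For a symmetric matrix $H$, partitioned like $\xi_{t}$ and with $H_{2,2}$
non-singular, denote the Schur complement by
\[
S(H)=H_{1,1}-H_{1,2}H_{2,2}^{-1}H_{2,1}.
\]
It is classical~\cite[Chapter 13]{lancaster} that under the above
assumptions the DARE
\begin{equation}
P=S(\Lambda),\qquad\Lambda=\Delta+\gamma F^{\top}PF,
\label{eq:dare}
\end{equation}
has a unique solution $P>0$. The optimal input is
$u_{t}=-\Lambda_{2,2}^{-1}\Lambda_{2,1}x_{t}$. The existence of $P$, which
is needed to state the problem, is all that we use from Riccati theory.

\paragraph{The Q-learning method}

We identify a pair $(H,c)$, where $H$ is symmetric and $c$ is a scalar,
with the vector listing the upper triangular entries of $H$ followed by
$c$. The parameter to be estimated and the regressor $\phi_{t}$ are
defined by
\[
\theta=\left(\Lambda,\gamma\Tr\{\Sigma P\}\right),\qquad
\phi_{t}^{\top}(H,c)=\xi_{t}^{\top}H\xi_{t}+c.
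\]
Let $U_{T}=\sum_{t=1}^{T}\phi_{t}\phi_{t}^{\top}$. Given a symmetric guess
$X$ of $P$, the method computes the least-squares fit
\[
G_{T}(X)=U_{T}^{-1}\sum_{t=1}^{T}\phi_{t}
\left(\xi_{t}^{\top}\Delta\xi_{t}+\gamma x_{t+1}^{\top}Xx_{t+1}\right).
\]
Starting from a fixed matrix $P^{0}\geq0$, it iterates
\begin{equation}
\theta_{T}^{k}=\left(\Lambda_{T}^{k},\eta_{T}^{k}\right)
=G_{T}\left(P_{T}^{k-1}\right),\qquad
P_{T}^{k}=S\left(\Lambda_{T}^{k}\right),\qquad P_{T}^{0}=P^{0}.
\label{eq:batch}
\end{equation}
In~\cite{liu} the estimate at time $T$ is defined to be $\theta_{T}^{T}$,
and the proof there concerns this sequence. It is implemented by the
online recursion
\begin{equation}
\theta_{T}=\left(\Lambda_{T},\eta_{T}\right)=G_{T}\left(P_{T-1}\right),
\qquad P_{T}=S\left(\Lambda_{T}\right),\qquad T>\tau,
\label{eq:online}
\end{equation}
which we start from $P_{\tau}=P^{0}$ at a time $\tau$ when $U_{\tau}$ is
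non-singular. The two sequences differ: $\theta_{T}^{T}$ uses the map
$G_{T}$ repeatedly, whereas $\theta_{T}$ uses each of
$G_{\tau+1},\dots,G_{T}$ once. We treat both.

\paragraph{Research problem}

The process $(\xi_{t})$ is called AMS if the limit
\begin{equation}
\bar{\mu}(\Gamma)=\lim_{T\to\infty}\frac{1}{T}\sum_{t=0}^{T-1}
\Pr\left\{(\xi_{t},\xi_{t+1},\dots)\in\Gamma\right\}
\label{eq:ams}
\end{equation}
exists for every measurable set $\Gamma$ of paths. Then $\bar{\mu}$ is a
stationary probability measure, called the stationary mean~\cite{gray}. We
denote its expectation by $\bar{\mathcal{E}}$. We want to show that the
estimates converge to $\theta$ when $(\xi_{t})$ is AMS and
\begin{align}
\liminf_{T\to\infty}\underline{\lambda}\left(\tfrac{1}{T}U_{T}\right)
&>0\quad\text{w.p.1},\label{eq:pe}\\
\bar{\mathcal{E}}\left\{\|\xi_{0}\|^{2}\right\}&<\infty.
\label{eq:moment}
\end{align}
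The AMS property and~(\ref{eq:pe}) are the stated hypotheses
of~\cite[Theorem 14]{liu}. Condition~(\ref{eq:moment}) is the tacit one,
which we discuss in Section~\ref{sec:assumptions}.

\section{Preliminary result: a bound on the Schur complement}
\label{sec:schur}

This section shows that taking the Schur complement does not increase the
relative error.

\begin{lem}
\label{lem:schur}
For symmetric $H$, put $S_{+}(H)=S(H)$ if $H>0$, and $S_{+}(H)=0$
otherwise. Then $S_{+}(H)\geq0$ and
\[
\left\|S_{+}(H)-P\right\|_{P}\leq\|H-\Lambda\|_{\Lambda}.
\]
\end{lem}

\begin{IEEEproof}
Let $r=\|H-\Lambda\|_{\Lambda}$, so that
$(1-r)\Lambda\leq H\leq(1+r)\Lambda$. If $H$ is not positive definite,
then $r\geq1=\|0-P\|_{P}$. If $H>0$, completing the square gives
\[
x^{\top}S(H)x=\min_{u}
\begin{bmatrix}x\\u\end{bmatrix}^{\top}H\begin{bmatrix}x\\u\end{bmatrix}
\geq0,
\]
and the same formula holds for $\Lambda$ and $P=S(\Lambda)$. Minimizing
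over $u$ in $\max\{1-r,0\}\Lambda\leq H\leq(1+r)\Lambda$ yields
$(1-r)P\leq S(H)\leq(1+r)P$.
\end{IEEEproof}

\section{Asymptotic properties of the estimate}
\label{sec:asymptotic}

In Section~\ref{subsec:ls} we show that the error of the least-squares fit
vanishes. In Section~\ref{subsec:consistency} we combine this with
Lemma~\ref{lem:schur} to prove the theorem.

\subsection{The least-squares error}
\label{subsec:ls}

By~(\ref{eq:system}),
$x_{t+1}^{\top}Xx_{t+1}=\xi_{t}^{\top}F^{\top}XF\xi_{t}+\Tr\{\Sigma X\}
+\epsilon_{t}(X)$, where
\[
\epsilon_{t}(X)=2w_{t}^{\top}XF\xi_{t}+w_{t}^{\top}Xw_{t}-\Tr\{\Sigma X\}.
\]
Least squares fits any sequence of the form $\phi_{t}^{\top}(H,c)$
exactly. Hence
\begin{equation}
G_{T}(X)=\left(\Delta+\gamma F^{\top}XF+E_{T}(X),\;
\gamma\Tr\{\Sigma X\}+e_{T}(X)\right),
\label{eq:decomposition}
\end{equation}
where
\[
\left(E_{T}(X),e_{T}(X)\right)
=\gamma U_{T}^{-1}\sum_{t=1}^{T}\phi_{t}\epsilon_{t}(X).
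\]
This error is linear in $X$. Controlling it on a basis therefore controls
it at every iterate, even though the iterates depend on the data.

We need two textbook results. The martingale strong law says that the
sample means of a martingale difference sequence with bounded second
moments tend to zero w.p.1~\cite{hall}. Birkhoff's theorem says that,
under a stationary measure, the time averages of an integrable function of
the path converge w.p.1 to its conditional expectation given the
$\sigma$-algebra $\mathcal{I}$ of shift-invariant events~\cite{durrett}.

\begin{lem}
\label{lem:ls}
If $(\xi_{t})$ is AMS and (\ref{eq:pe})--(\ref{eq:moment}) hold, then
w.p.1 the linear maps $E_{T}$ and $e_{T}$ tend to zero.
\end{lem}

\begin{IEEEproof}
By linearity we may fix $X$ and write $\epsilon_{t}=\epsilon_{t}(X)$.
Given $\mathcal{F}_{t}$, this variable has zero mean and variance at most
$C(1+\|\xi_{t}\|^{2})$, for a constant $C$. There are two steps.

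1) For $K\in\mathbb{N}$, let $\chi_{t}^{K}$ be the indicator of
$\|\xi_{t}\|>K$. Put $\lambda_{T}=\underline{\lambda}(U_{T}/T)$ and
$\Phi_{T}=[\phi_{1},\dots,\phi_{T}]$. Since
$\Phi_{T}\Phi_{T}^{\top}=U_{T}$, we have
$\|U_{T}^{-1}\Phi_{T}\|^{2}=\|U_{T}^{-1}\|=1/(T\lambda_{T})$. Therefore
\[
\left\|U_{T}^{-1}\sum_{t=1}^{T}\phi_{t}\epsilon_{t}\right\|
\leq\frac{1}{\lambda_{T}}
\left\|\frac{1}{T}\sum_{t=1}^{T}
\phi_{t}\epsilon_{t}\left(1-\chi_{t}^{K}\right)\right\|
+\left(\frac{1}{T\lambda_{T}}\sum_{t=1}^{T}
\epsilon_{t}^{2}\chi_{t}^{K}\right)^{1/2}.
\]
For each $K$, the first term on the right tends to zero w.p.1,
by~(\ref{eq:pe}) and the martingale strong law. It remains to show that,
w.p.1,
\begin{equation}
\lim_{K\to\infty}\limsup_{T\to\infty}
\frac{1}{T}\sum_{t=1}^{T}\epsilon_{t}^{2}\chi_{t}^{K}=0.
\label{eq:tail}
\end{equation}

2) As $w_{t}=x_{t+1}-F\xi_{t}$, the variable $\epsilon_{t}$ is a fixed
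function of $(\xi_{t},\xi_{t+1})$. So~(\ref{eq:tail}) defines a
shift-invariant set of paths, and by~(\ref{eq:ams}) its probability may be
computed under $\bar{\mu}$. Applying~(\ref{eq:ams}) to the sets
$\{\xi_{0}\in\Gamma_{1},w_{0}\in\Gamma_{2}\}$ shows that, under
$\bar{\mu}$ too, $w_{0}\sim\mathcal{N}(0,\Sigma)$ is independent of
$\xi_{0}$. Thus $\bar{\mathcal{E}}\{\epsilon_{0}^{2}\}<\infty$
by~(\ref{eq:moment}). By Birkhoff's theorem the inner limit
in~(\ref{eq:tail}) equals
$\bar{\mathcal{E}}\{\epsilon_{0}^{2}\chi_{0}^{K}\,|\,\mathcal{I}\}$, which
tends to zero $\bar{\mu}$-almost surely by dominated convergence.
\end{IEEEproof}

\subsection{Strong consistency}
\label{subsec:consistency}

We can now prove the main result. Its first claim is the theorem
of~\cite{liu}, for the estimate defined and analyzed there. The other two
concern the online recursion.

\begin{thm}
\label{thm:main}
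If $(\xi_{t})$ is AMS and (\ref{eq:pe})--(\ref{eq:moment}) hold, then
w.p.1 there is a finite $T_{0}$ such that:
\begin{enumerate}
\item The iterations~(\ref{eq:batch}) are well defined for all
$T\geq T_{0}$, and
\[
\lim_{T\to\infty}\theta_{T}^{T}=\theta.
\]
\item For every $\tau\geq T_{0}$, the recursion~(\ref{eq:online}) is well
defined and $\theta_{T}\to\theta$.
\item For every $\tau$, the recursion~(\ref{eq:online}) with resets, i.e.,
with $S_{+}$ in place of $S$, satisfies $\theta_{T}\to\theta$. Without
resets, a sequence obeying~(\ref{eq:online}) tends to $\theta$ if and only
if $\Lambda_{T}>0$ for all large $T$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Fix an outcome for which the conclusion of Lemma~\ref{lem:ls} holds. Then
\[
\delta_{T}=\max_{\|X\|_{P}\leq1}\left\|E_{T}(X)\right\|_{\Lambda}\to0.
\]
Moreover, by~(\ref{eq:decomposition}), $G_{T}(X_{T})\to\theta$ whenever
$X_{T}\to P$, so it suffices to follow the estimates of $P$. We do so in
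three steps.

1) Since $\Delta>0$, there is $\rho\in(0,1)$ with
$\Delta\geq(1-\rho)\Lambda$. By~(\ref{eq:dare}), this means that
$\gamma F^{\top}PF\leq\rho\Lambda$. Let $X$ be symmetric, let
$r=\|X-P\|_{P}$, and let $H$ be the matrix component of $G_{T}(X)$. Then
\[
H-\Lambda=\gamma F^{\top}(X-P)F+E_{T}(X).
\]
The first term lies between $\pm r\gamma F^{\top}PF$, hence between
$\pm\rho r\Lambda$. Also, $\|X\|_{P}\leq1+r$. Lemma~\ref{lem:schur} gives
\begin{equation}
\left\|S_{+}(H)-P\right\|_{P}\leq\|H-\Lambda\|_{\Lambda}
\leq\rho r+\delta_{T}(1+r).
\label{eq:key}
\end{equation}

2) Let $m=\max\{1,\|P^{0}-P\|_{P}\}$. Choose $T_{0}$ so that $U_{T}$ is
non-singular and $\delta_{T}(1+m)<1-\rho$ for all $T\geq T_{0}$. If
$T\geq T_{0}$, $X\geq0$ and $r\leq m$, then
\[
H\geq\Delta+E_{T}(X)\geq\left(1-\rho-\delta_{T}(1+m)\right)\Lambda>0.
\]
So the next iterate $S(H)=S_{+}(H)$ is again positive semidefinite, and
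by~(\ref{eq:key}) its error is again at most $\rho m+1-\rho\leq m$. By
induction, all the $\Lambda_{T}^{k}$ with $T\geq T_{0}$ are positive
definite, and so are all the $\Lambda_{T}$ when $\tau\geq T_{0}$.
Iterating~(\ref{eq:key}) with $T\geq T_{0}$ fixed, we get
\begin{equation}
\left\|P_{T}^{k}-P\right\|_{P}\leq\rho^{k}m+\frac{1+m}{1-\rho}\,\delta_{T}.
\label{eq:bound}
\end{equation}
Taking $k=T-1$ proves the first claim.

3) In~(\ref{eq:online}), let $r_{T}=\|P_{T}-P\|_{P}$. If resets are used,
or if $\Lambda_{T}>0$ for all large $T$, then~(\ref{eq:key}) gives
\[
r_{T}\leq(\rho+\delta_{T})r_{T-1}+\delta_{T}
\leq\frac{1+\rho}{2}\,r_{T-1}+\delta_{T}
\]
for all large $T$, whence $r_{T}\to0$. Conversely, $\theta_{T}\to\theta$
forces $\Lambda_{T}>0$ for large $T$, because $\Lambda>0$. This proves the
third claim and, in view of step~2, the second.
\end{IEEEproof}

\begin{rem}
By~(\ref{eq:bound}), the $T$ iterations in the first claim can be replaced
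by any number of iterations that tends to infinity with $T$. The proof is
also unchanged if the Gaussian law of $w_{t}$ is replaced by any fixed law
with zero mean and finite fourth moment.
\end{rem}

\section{Role of the assumptions}
\label{sec:assumptions}

This section accounts for the two points at which Theorem~\ref{thm:main}
is worded differently from~\cite[Theorem 14]{liu}.

The first is condition~(\ref{eq:moment}). The proof in~\cite{liu} applies
the ergodic theorem to $\phi_{t}\epsilon_{t}(P)$, which presupposes that
this product is integrable under $\bar{\mu}$. If $\Sigma\neq0$, the
symmetry of $w_{0}$ and the triangle inequality give
\[
\bar{\mathcal{E}}\left\{|\epsilon_{0}(P)|\,\middle|\,\xi_{0}\right\}
\geq\mathcal{E}\left\{\left|w_{0}^{\top}Pw_{0}-\Tr\{\Sigma P\}\right|
\right\}>0.
\]
As $\phi_{0}$ contains the squares of the entries of $\xi_{0}$, that
integrability implies~(\ref{eq:moment}). If $\Sigma=0$, then $E_{T}$ and
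$e_{T}$ vanish, and our proof does not need~(\ref{eq:moment}). So we
require no more than the original proof does. The next result, proved in
the appendix, shows that the condition cannot simply be dropped for any of
the estimates above.

\begin{prop}
\label{prop:example}
There is a scalar system and an input for which $(\xi_{t})$ is stationary
and satisfies~(\ref{eq:pe}), but w.p.1 no sequence $X_{T}$ satisfies
$G_{T}(X_{T})\to\theta$.
\end{prop}

The second point is the positivity of the online iterates.

\begin{rem}
\label{rem:positivity}
An early, inaccurate fit may push~(\ref{eq:online}) out of the positive
semidefinite cone, and $E_{T}\to0$ does not by itself force a return. For
instance, take $N=M=1$, $F=[1/2,1]$ and $\Sigma=0$, in stationary
operation under independent standard Gaussian inputs. The assumptions on
$(\xi_{t})$ hold and $E_{T}=0$. The fixed points of $P_{T-1}\mapsto P_{T}$
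solve $(X-Q)(R+\gamma X)=\gamma RX/4$. One of them is negative, and a
recursion placed there never moves. We have not determined whether, for
$\Sigma\neq0$, the recursion started early from $P^{0}\geq0$ and run
without resets is eventually positive definite w.p.1. The proof
in~\cite{liu} does not address this either, since it concerns
$\theta_{T}^{T}$ and uses a metric defined only on positive definite
matrices. With resets the question does not arise, and by
Theorem~\ref{thm:main} only finitely many of them occur.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

The strong consistency of the Q-learning method of~\cite{liu} follows from
two facts. The least-squares error is a linear function of the current
guess and tends to zero, while the exact iteration shrinks the relative
error by a fixed factor. Together they give the scalar
inequality~(\ref{eq:key}), which replaces the Riccati analysis of the
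original proof. The same inequality gives the convergence of the online
recursion after a late start or with resets.

\appendices
\section{Proof of Proposition~\ref{prop:example}}

We use an input with rare, very large values, each of which dominates the
fit for a while. The argument has four steps.

1) Let $N=M=1$, $F=[1/2,1]$ and $\Sigma=1$. Let $u_{t}$ and $w_{t}$,
$t\in\mathbb{Z}$, be mutually independent, with
\[
\Pr\{u_{t}=0\}=\Pr\{u_{t}=1\}=\tfrac{3}{8},\qquad
\Pr\left\{u_{t}=2^{4^{j}}\right\}=5^{-j},\quad j\geq1.
\]
Since $\mathcal{E}\{\log(1+u_{t})\}<\infty$, the series
$x_{t}=\sum_{k\geq1}2^{1-k}(u_{t-k}+w_{t-k})$ converges w.p.1. It defines
a stationary ergodic solution of~(\ref{eq:system}). The fitted functions
have the form
\[
q(x,u)=ax^{2}+bxu+cu^{2}+d,
\]
and only $q=0$ vanishes on $D=[-1,1]\times\{0,1\}$. As $x_{t}$ has a
positive density and is independent of $u_{t}$, it follows that
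$\mathcal{E}\{\phi_{t}\phi_{t}^{\top}\mathbf{1}_{D}(\xi_{t})\}>0$.
Birkhoff's theorem then gives~(\ref{eq:pe}).

2) Call $s$ a record time if $u_{s}>u_{t}$ for all $0\leq t<s$. W.p.1
there are infinitely many. Consider the event
\begin{equation}
u_{s+1}=0,\quad u_{s+2}=1,\quad|w_{s}|\leq1,\quad|w_{s+1}|\leq1,\quad
1\leq w_{s+2}\leq2.
\label{eq:event}
\end{equation}
Record times are stopping times of $(\mathcal{F}_{t})$, so along every
third record these events are independent and have the same positive
probability. Hence~(\ref{eq:event}) holds at infinitely many records.
Below, $s$ runs through those records, $T=s+2$ and $K=u_{s}=2^{4^{j}}$.
Implied constants may depend on the outcome.

The inputs $u_{0},\dots,u_{s-1}$ are at most $K^{1/4}$. Since
$\sum_{j}(1-5^{-j})^{6^{j}}<\infty$, the Borel--Cantelli lemma gives
$s\leq6^{j}\leq K^{1/4}$ eventually. It also gives $|w_{t}|\leq t$ for
large $t$. Thus $x_{t}=O(K^{1/4})$ uniformly in $1\leq t\leq s$, and
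\[
x_{s+1}=K+o(K),\qquad x_{s+2}=K/2+o(K).
\]
Put $\epsilon_{t}=\epsilon_{t}(1)=(x_{t}+2u_{t})w_{t}+w_{t}^{2}-1$. Then
$\epsilon_{t}$ and $\phi_{t}$ are $O(K^{1/2})$ uniformly in $1\leq t<s$,
while
\[
\epsilon_{s}=O(K),\qquad\epsilon_{s+1}=Kw_{s+1}+o(K),\qquad
\epsilon_{s+2}=Kw_{s+2}/2+o(K).
\]

3) At the last three samples,
\begin{align*}
q(\xi_{s})&=ax_{s}^{2}+bx_{s}K+cK^{2}+d,\\
q(\xi_{s+1})&=ax_{s+1}^{2}+d,\\
q(\xi_{s+2})&=ax_{s+2}^{2}+bx_{s+2}+c+d.
\end{align*}
First set $d=0$ and solve $q(\xi_{t})=\epsilon_{t}$ at these samples. The
second equation gives $a=O(1/K)$, the first gives $c=-bx_{s}/K+O(1/K)$,
and the third gives $b=O(1)$. This interpolant has bounded coefficients,
so its sum of squared residuals over $1\leq t\leq T$ is
$s\cdot O(K)=O(K^{5/4})$.

Now let $q$ be the least-squares fit to $\epsilon_{1},\dots,\epsilon_{T}$.
Its sum of squared residuals is no larger, so each of its residuals is
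$O(K^{5/8})$. The difference $v$ between the two parameter vectors
satisfies $v^{\top}U_{T}v=O(K^{5/4})$, so by~(\ref{eq:pe}) the
coefficients of $q$ are also $O(K^{5/8})$. Using
$q(\xi_{t})=\epsilon_{t}+o(K)$ at $t=s+1$, $s+2$ and $s$, in this order,
we obtain
\[
aK=w_{s+1}+o(1),\qquad b=w_{s+2}-\tfrac{1}{2}w_{s+1}+o(1),\qquad c=o(1).
\]
In particular, $b\geq1/2+o(1)$ by~(\ref{eq:event}).

4) By~(\ref{eq:decomposition}), for any scalar $X_{T}$ the matrix
component $H$ of $G_{T}(X_{T})$ satisfies
\[
H_{1,2}=\gamma X_{T}(1+b)/2,\qquad H_{2,2}-R=\gamma X_{T}(1+c).
\]
If $G_{T}(X_{T})\to\theta$, these quantities tend to $\gamma P/2$ and
$\gamma P$, respectively. Along our subsequence the second limit gives
$X_{T}\to P>0$, and the first then gives $b\to0$. This contradicts
step~3.\hfill\IEEEQED

\end{document}
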